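# Point-to-Subspace Query in ℓ¹ Beyond the Worst Case: Cauchy Embedding in Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust recognition leads to the following task: *among $n$ subspaces of dimension $r$ in $\mathbb R^D$, find the one closest to a query in $\ell^1$ distance.* Let $\eta>1$ be the ratio of the two smallest distances, and fix $\alpha<1-1/\eta$. Sun, Zhang and Wright proved that a Cauchy matrix with $O((r\log n)^{1/\alpha})$ rows preserves the answer with constant probability. We show that, for the same algorithm under the same hypothesis,
$$O\Big(\rho\,\big((r+\log n)/\rho\big)^{1/\alpha}\Big)$$
rows give any prescribed constant success probability. Here $\rho\in[1,4r]$ is the value of a convex program that involves only the nearest subspace and its residual. If that subspace and its residual are spread over the coordinates and $\log n=O(r)$, then $O(r)$ rows suffice at every fixed gap, whatever the other subspaces are. The exponent is optimal for every value of $\rho$. We also prove a converse for every query and nearest subspace.

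## 1 Introduction

Images of one object under varying light lie near a low-dimensional subspace, while shadows and occlusions add errors that are best measured in $\ell^1$. Recognition then becomes a search problem. Write $d_{\ell^1}(q,\mathcal S)=\min_{v\in\mathcal S}\|q-v\|_1$.

**Problem 1.** *The input consists of $r$-dimensional subspaces $\mathcal S_1,\dots,\mathcal S_n\subset\mathbb R^D$ and a point $q$. Find the index $i$ that minimizes $d_{\ell^1}(q,\mathcal S_i)$.*

Throughout, $n\ge2$, $r\ge1$, the nearest subspace is $\mathcal S_1$, and
$$m=r+\log n .$$

**Cost of a Small Gap.** Sun, Zhang and Wright [1, 2] multiply the data by a $d\times D$ Cauchy matrix and solve $n$ small regressions. Their bound $d=O((r\log n)^{1/\alpha})$ does not involve $D$, but its exponent exceeds $\eta/(\eta-1)$. At $\eta=1.1$ it asks for more than $r^{11}$ rows. Their face recognition experiment, in contrast, succeeds with $r=9$ and $d=25$. We ask which instances need the large exponent.

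**Measure of Spread.** The answer depends on how much of the residual the nearest subspace can reach.

**Definition 2.** *Call a matr$\Sigma$ admissible for $\mathcal S$ if its range lies in $\mathcal S$ and $0\preceq\Sigma\preceq\operatorname{diag}(\mu)$ for some probability vector $\mu$. For $z\neq0$ put $p_j=|z_j|/\|z\|_1$. The spread $\rho(z,\mathcal S)$ is given by*
$$\log\rho(z,\mathcal S)=\max_{\Sigma\ \text{admissible}}\ \sum_{j:\,p_j>0}p_j\log\Big(1+\frac{\Sigma_{jj}}{p_j^2}\Big).$$

This is a concave maximization over a compact convex set. An admissible $\Sigma$ describes an ellipsoid in the unit $\ell^1$ ball of $\mathcal S$, with half-width $\sqrt{\Sigma_{jj}}$ along coordinate $j$.

Since $\sum_j\Sigma_{jj}/\mu_j\le r$, Cauchy–Schwarz gives $\sum_j\sqrt{\Sigma_{jj}}\le\sqrt r$. The sum over any $s$ coordinates is also at most $\sqrt s$. By $1+t^2\le(1+t)^2$ and Jensen's inequality,
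$$1\le\rho(z,\mathcal S)\le4\min\{r,|\operatorname{supp}z|\}.\tag{1}$$

The order $r$ is reached in natural cases. Define the *density* $\phi(z)=\|z\|_1^2/(D\|z\|_2^2)$. For an error of constant magnitude on some of the pixels, this is the fraction of pixels affected. Let $\Pi$ be the orthogonal projector onto $\mathcal S$. Taking $\Sigma=\Pi/D$ and using $\sum_jp_j\log(Dp_j)\le\log(1/\phi(z))$, we get
$$\Pi_{jj}\ge cr/D\ \text{ on }\operatorname{supp}z\quad\Longrightarrow\quad\rho(z,\mathcal S)\ge c\,\phi(z)^2\,r.\tag{2}$$
The average of the $\Pi_{jj}$ is always $r/D$.

**Dealing with the Exponent by Refitting.** The analysis in [2] bounds the projected distance to $\mathcal S_1$ by the norm of the projected residual. The regression in $\mathbb R^d$ can do better, because a small move within $\mathcal S_1$ cancels the effect of the largest Cauchy entries. We prove that this lowers the required dimension by a factor of about $\rho^{1/(\eta-1)}$.

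## 2 Cauchy Embedding and Instance-Wise Analysis

We analyze the procedure of [1] without change. It never computes $\rho$.

> **Offline:** Draw $P\in\mathbb R^{d\times D}$ with independent entries of density $1/[\pi(1+x^2)]$. Store $P\mathcal S_1,\dots,P\mathcal S_n$.
>
> **Online:** Return the index that minimizes $d_{\ell^1}(Pq,P\mathcal S_i)$.

We say that it *succeeds* if $i=1$ is the unique minimizer.

**Theorem 3 (Main).** *For $\eta>1$ and $\delta\in(0,1)$ there are constants $C_1=C_1(\eta,\delta)$ and $C_2=C_2(\delta)$ with the following property. Let $v_\star\in\mathcal S_1$ and $e=q-v_\star\ne0$, and suppose that $d_{\ell^1}(q,\mathcal S_i)\ge\eta\|e\|_1$ for all $i\ge2$. Put $\rho=\rho(e,\mathcal S_1)$ and $K=16m/\rho$. If*
$$d\ \ge\ C_1\,m\,\Big[\min\big\{K\log^{C_2}K,\ m\big\}\Big]^{1/(\eta-1)},\tag{3}$$
*then the algorithm succeeds with probability at least $1-\delta$. In particular, for fixed $0<\alpha<1-1/\eta$, a dimension $d=O(\rho\,(m/\rho)^{1/\alpha})$ suffices.*

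Two features deserve comment. 1) Taking $v_\star$ to be a closest point gives exactly the hypothesis of [1]. The excluded case $e=0$ needs only $d>r$. 2) The gap-dependent exponent acts only on the ratio $m/\rho$. When that ratio is bounded, the gap affects only the constant. By (2), we obtain the following.

**Corollary 4 (Linear Dimension).** *Fix $\eta>1$ and $\delta,c\in(0,1)$. In Theorem 3, suppose that $\phi(e)\ge c$, that the projector onto $\mathcal S_1$ has diagonal entries at least $cr/D$ on $\operatorname{supp}e$, and that $\log n\le r/c$. Then $d=O(r)$ suffices.*

The next theorem shows that spread is also necessary.

**Theorem 5 (Converse).** *For $\varepsilon,\delta\in(0,1)$ there is $C$ such that the following holds for all $d\ge Cm$. Let $0<d_{\ell^1}(q,\mathcal S_1)<\xi\le\|q\|_1$. Write $\rho_v=\rho(q-v,\mathcal S_1)$ and*
$$\Phi^+=\inf_{v\in\mathcal S_1}\|q-v\|_1\log\frac d{\rho_v},\qquad \Phi^-=\inf_{v\in\mathcal S_1}\|q-v\|_1\log\frac d{\sqrt{r\rho_v}}.$$

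*(a) If $(1+\varepsilon)\Phi^+<\xi\log(d/m)$, then for any $\mathcal S_2,\dots,\mathcal S_n$ at distance at least $\xi$ from $q$, the success probability is at least $1-\delta$.*

*(b) After zero coordinates are appended, there are $\mathcal S_2,\dots,\mathcal S_n$ at distance exactly $\xi$ from $q$ for which the success probability is at most $\delta$ whenever $\Phi^-\ge(1+\varepsilon)\xi\log(d/m)$.*

*(c) Fix $\eta>1$ and $0<\beta<1/(\eta-1)$. For every integer $1\le s\le r$ there is an instance with gap $\eta$, whose optimal residual has spread in $[s,4s]$, on which the success probability is at most $\delta$ for all $d$ with $C(\eta,\beta,\delta)\,m\le d\le m(m/s)^\beta$.*

Part (c) shows that the exponent in (3) is optimal at every value of the spread. Part (b) applies to each pair $(q,\mathcal S_1)$. At a bounded gap, it shows that success with $Cm\le d=O(m)$ forces $\rho_v=\Omega(m)$ for some $v$ with $\|q-v\|_1\le(1+2\varepsilon)\xi$, provided $C$ is large.

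In particular, the plain Cauchy matrix needs $\log n=O(r)$ for linear dimension. For dense residuals, a small oblivious modification removes this restriction.

**Proposition 6.** *Delete the $\lceil m\rceil$ rows of $P$ of largest $\ell^\infty$ norm. Under the hypothesis of Theorem 3, the algorithm then succeeds with probability at least $1-\delta$ whenever $d\ge C(\eta,\delta)\,m\,\phi(e)^{-1/(\eta-1)}$.*

These results have limits. The constants grow at least exponentially in $1/(\eta-1)$. The converse concerns Cauchy matrices only. For an individual instance, (a) and (b) differ by a factor of two in the term $\log(r/\rho_v)$.

**Idea of the Analysis.** For a unit residual $e$, the $l$-th largest entry of $Pe$ is about $2d/(\pi l)$. Hence $\|Pe\|_1\approx\frac2\pi d\log d$. A search over the competing subspaces can avoid roughly the top $m$ terms, which leaves $\frac2\pi d\log(d/m)$ per unit of distance. Comparing $\log d$ with $\eta\log(d/m)$ produces the large exponent.

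The nearest subspace can avoid large terms too. Each one comes from a single large entry $P_{ij}$, and it disappears if the residual is zeroed at coordinate $j$. In the norm of the ellipsoid this costs $p_j/\sqrt{\Sigma_{jj}}$, and such costs add in squares. So about $\rho$ terms can be removed, and $\log d$ becomes $\log(d/\rho)$.

The difficulty is that the correction depends on $P$ and is itself hit by large entries. We define it by a weighted ridge regression and analyze it by leaving out one entry of $P$ at a time.

## 3 Related Work

The closest work is [1, 2]. One-sided Cauchy embeddings for points go back to Indyk [3]. Two-sided oblivious embeddings of $\ell^1$ subspaces incur either large distortion or very large dimension [4, 5, 6], and truncated Cauchy variables are a standard tool in their study.

For a single $\ell^1$ regression solved in the sketch space, Munteanu, Omlor and Woodruff [7] obtain a constant factor with $r^{1+c}\operatorname{polylog}D$ rows. They obtain a factor $1+\varepsilon$ with $(r\log D/\varepsilon)^{O(1/\varepsilon)}$ rows. Like [2], they bound the sketched optimum by the sketched cost of the original solution. To our knowledge, the gain from refitting has not been used before.

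Near-linear dimension is known for other algorithms. The median of a Cauchy sketch needs $O(r\varepsilon^{-2}\log(r/\varepsilon\delta))$ rows [8], but gives a nonconvex objective. Lewis weight sampling [9, 10, 11] needs a map tailored to the subspace. We keep one oblivious map and ordinary $\ell^1$ regression.

On the technical side we borrow three devices. Leave-one-out identities are standard in the analysis of regression; see [12]. Lemma 8 uses PAC-Bayesian smoothing in the manner of Audibert and Catoni [13] and Oliveira [14]. Lemma 9 follows the symmetrization in Lewis position of Talagrand [10] and Cohen and Peng [11], with an entropy inequality in place of a maximum over coordinates.

## 4 Technical Details

The letter $C$ denotes absolute constants, and $C_\delta$ denotes constants depending only on $\delta$. We write $P_i$ for row $i$ of $P$, $\log_+t=\max\{\log t,0\}$, and
$$\psi_i=\frac{\pi}{2d}\,d_{\ell^1}(Pq,P\mathcal S_i).$$
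By stability, $P_iy$ has the law of $\|y\|_1X$, where $X$ is standard Cauchy. For $0\le s<t$,
$$\frac{2}{\pi(1+t)}\le\mathbb P(|X|>t)\le\frac1t,\qquad \mathbb E[X^2;|X|\le t]\le t,\qquad \mathbb E[|X|;s<|X|\le t]=\frac1\pi\log\frac{1+t^2}{1+s^2}.$$

Let $X_j$ be independent copies of $X$, and let $T_j>0$. Split each term below at $|y_jX_j|=1$. Bounding the small parts by their variance and the large parts by their mean absolute value gives
$$\mathbb E\Big|\sum_jy_jX_j\mathbf 1_{|X_j|\le T_j}\Big|\le\frac2\pi\sum_j|y_j|\log_+(T_j|y_j|)+\sqrt{\|y\|_1}.\tag{4}$$

We also use symmetrization and contraction [15, Lemma 6.3 and Theorem 4.12]. For independent, bounded, symmetric random vectors $Y_i$ and a bounded set $F$,
$$\mathbb E\sup_{x\in F}\Big|\sum_i\big(|\langle Y_i,x\rangle|-\mathbb E|\langle Y_i,x\rangle|\big)\Big|\le4\,\mathbb E\sup_{x\in F}\Big|\sum_i\langle Y_i,x\rangle\Big|.\tag{5}$$

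### 4.1 The nearest subspace absorbs large entries

**Lemma 7.** *Let $\dim\mathcal S=r$, $z\ne0$, $d\ge40r$ and $\Lambda=\log(d/\rho(z,\mathcal S))$. With probability at least $1-\delta$,*
$$\frac\pi{2d}\,d_{\ell^1}(Pz,P\mathcal S)\le\|z\|_1\min\{\Lambda+C_\delta\log\Lambda,\ \log d+C_\delta\}.$$

*Proof.* Assume $\|z\|_1=1$. By (1), $\Lambda>2$.

*Step 1: coordinates.* Write an optimal $\Sigma$ as $AA^\top$, where $A\in\mathbb R^{D\times r}$ has columns in $\mathcal S$ and rows $a_j$. Add $p$ to the vector $\mu$ of Definition 2, so that now
$$p\le\mu,\qquad\textstyle\sum_j\mu_j=2,\qquad\Sigma\preceq\operatorname{diag}(\mu).$$
Discard the coordinates with $\mu_j=0$, where $z_j=0$ and $a_j=0$. Put
$$b_j=\frac{a_j}{\sqrt{\mu_j}},\qquad\tau_j=\|b_j\|_2^2,\qquad\kappa_j=\frac{\tau_j}{\mu_j},\qquad L_j=1+\log_+\frac d{1+\kappa_j},$$
and $u_j=b_j/\|b_j\|_2$ when $b_j\neq0$. Then $\sum_jb_jb_j^\top\preceq I$, so $\tau_j\le1$ and $\sum_j\tau_j\le r$.

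We have $1+\Sigma_{jj}/p_j^2\le(\mu_j/p_j)^2(1+\kappa_j)$. Jensen's inequality therefore gives $\log\rho\le\log4+\sum_jp_j\log(1+\kappa_j)$. Using $\log_+t\le\log t+1/t$ and $\sum_jp_j\kappa_j\le r$, we obtain
$$\sum_jp_jL_j\le\Lambda+3.\tag{6}$$

*Step 2: truncation.* Let $\theta=\delta/6$ and $J=\{j:\kappa_j\ge1\}$. Set $T_j=d/\tau_j$ for $j\in J$, and $T_j=d/(\theta\mu_j)$ otherwise. In both cases $T_j\mu_j\le2d/[\theta(1+\kappa_j)]$. Hence
$$\log_+(T_j\mu_j)\le L_j+\log(1/\theta),\qquad T_j\mu_j\le2d/\theta,\qquad T_j\tau_j\le2d/\theta.\tag{7}$$

Call $P_{ij}$ *large* if $|P_{ij}|>T_j$. Let $Q$ be $P$ with its large entries set to zero, and let $\mathcal B$ be the set of large positions $(i,j)$ with $j\in J$. Except with probability $2\theta$, there are no other large positions. In that case every $y=Ax\in\mathcal S$ satisfies
$$\|P(z-y)\|_1\le\|Qz\|_1+\|Qy\|_1+\sum_{(i,j)\in\mathcal B}|P_{ij}|\,|z_j-y_j|.\tag{8}$$

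*Step 3: the first term.* By (4), (6) and (7), $\mathbb E|Q_iz|\le\frac2\pi\Lambda+C_\delta$. Also $\mathbb E(Q_iz)^2\le\sum_jp_j^2T_j\le2d/\theta$. By Chebyshev's inequality, except with probability $\theta$,
$$\frac\pi{2d}\|Qz\|_1\le\Lambda+C_\delta.\tag{9}$$
Running Steps 1–3 with $\Sigma=0$ gives $J=\emptyset$ and proves the bound $\log d+C_\delta$. It remains to prove the other bound.

*Step 4: the second term.* Let $M=I+\sum_jL_j^2b_jb_j^\top$. For $y=Ax$,
$$\|x\|_M^2:=x^\top Mx=\|x\|_2^2+\sum_j\frac{L_j^2y_j^2}{\mu_j},\qquad\sum_jL_j|y_j|\le\sqrt2\,\|x\|_M.\tag{10}$$
If $\|x\|_M\le1$, then (7) and (10) give
$$\sum_j|y_j|\log_+(T_j|y_j|)\le\sum_j|y_j|\Big(L_j+\log\frac1\theta\Big)+\sum_j\frac{y_j^2}{\mu_j}\le C_\delta .$$
So $\mathbb E\|QAx\|_1\le C_\delta d$ by (4). Moreover,
$$\mathbb E\Big\|\sum_iQ_iA\Big\|_2^2\le d\sum_jT_j\tau_j\mu_j\le4d^2/\theta.$$
By (5) and Markov's inequality, except with probability $\theta$,
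$$\|QAx\|_1\le C_\delta\,d\,\|x\|_M\quad\text{for all }x.\tag{11}$$

*Step 5: the correction.* Put $\omega_{ij}=(|P_{ij}|/T_j)^{1/2}$ on $\mathcal B$, and $\omega_{ij}=0$ elsewhere. From now on, $x$ is the minimizer of
$$\|x\|_M^2+\sum_{(i,j)\in\mathcal B}\omega_{ij}\frac{(z_j-\langle a_j,x\rangle)^2}{\|a_j\|_2^2},$$
and $y=Ax$. The quadratic part of this objective has matrix $G=M+N$, where $N=\sum_{\mathcal B}\omega_{ij}u_ju_j^\top$.

The density of $|X|$ at $t$ is at most $t^{-2}$. Hence $\mathbb E\omega_{ij}\le2/T_j=2\tau_j/d$ for $j\in J$. This bounds $\mathbb EN$ and, through the value of the objective at $0$, the size of $x$:
$$\mathbb EN\preceq2I,\qquad\mathbb E\|x\|_M^2\le\sum_{j\in J}\frac{2\tau_jp_j^2}{\mu_j\tau_j}\le2.\tag{12}$$

*Step 6: leaving one entry out.* Fix $i$ and $j\in J$. Let $x'$ and $G'$ be obtained by setting $\omega_{ij}$ to zero. They are independent of $P_{ij}$. The optimality condition is
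$$G'(x-x')=\omega_{ij}\frac{z_j-y_j}{\|a_j\|_2}\,u_j,$$
and therefore
$$z_j-y_j=\frac{z_j-\langle a_j,x'\rangle}{1+\omega_{ij}\ell},\qquad\ell=u_j^\top G'^{-1}u_j\ge\frac1{u_j^\top G'u_j}.$$
Integrating over $P_{ij}$ alone,
$$\mathbb E_{P_{ij}}\frac{|P_{ij}|\mathbf 1_{|P_{ij}|>T_j}}{1+\omega_{ij}\ell}\le\int_1^\infty\frac{dt}{t(1+\ell\sqrt t)}=2\log(1+1/\ell).$$

The pairs $(x',G')$ and $(x,G)$ agree when $P_{ij}$ is not large. That event has probability at least $1/2$ and is independent of $(x',G')$. So $\mathbb Ef(x',G')\le2\,\mathbb Ef(x,G)$ for every $f\ge0$. Summing over $i$ and $j$, the last term of (8) has expectation at most $4d\,\mathbb EU$, where
$$U=\sum_{j\in J}(p_j+|y_j|)\log(1+u_j^\top Gu_j).$$

*Step 7: bounding $U$.* Let $j\in J$, and let $l$ range over the indices with $b_l\ne0$. We have $L_l\le L_j+\log_+(\kappa_j/\kappa_l)$. Since $\log_+^2t\le t$, it follows that $L_l^2\le2L_j^2+2\kappa_j/\kappa_l$. Thus
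$$u_j^\top Mu_j\le1+2L_j^2+2R_j,\qquad R_j=\sum_l\frac{\kappa_j}{\kappa_l}\langle u_j,b_l\rangle^2 .$$
The roles of $j$ and $l$ can be exchanged:
$$\sum_{j\in J}\mu_jR_j=\sum_l\mu_l\sum_{j\in J}\langle b_j,u_l\rangle^2\le2 .$$

Put $Z_j=2R_j+u_j^\top Nu_j$. Then $\mathbb E\sum_J\mu_jZ_j\le8$ by (12), and $1+u_j^\top Gu_j\le4L_j^2(1+Z_j)$. We now use $\log(2t)\le t$, $\log(1+t)\le\sqrt t$, Jensen's inequality with (6), and Cauchy–Schwarz with (10). They give
$$U\le2\log(2\Lambda+6)+2\sqrt2\,\|x\|_M+(1+\|x\|_M)\Big(\sum_{j\in J}\mu_jZ_j\Big)^{1/2}.$$
By (12) and Cauchy–Schwarz, $\mathbb EU\le C\log\Lambda$.

By Markov's inequality, except with probability $2\theta$, we have $\|x\|_M\le C_\delta$ and the last term of (8) is at most $C_\delta d\log\Lambda$. Together with (9) and (11), this proves the lemma. The total failure probability is at most $6\theta=\delta$. ∎

### 4.2 No subspace is contracted too much

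**Lemma 8.** *Let $1\le\dim\mathcal W=k\le m_0\le d$. With probability at least $1-\exp(-m_0)$, every $z\in\mathcal W$ with $\|z\|_1=1$ satisfies*
$$\frac\pi{2d}\sum_i\min\{|P_iz|,\ d/m_0\}\ge\log(d/m_0)-C .$$

*Proof.* Let $B$ be the unit $\ell^1$ ball of $\mathcal W$. Fix an integer $0\le l\le\log_2(d/m_0)$, and put
$$t=2^{-l}d/m_0,\qquad\gamma=2^{-l/2-1},\qquad s=m_0+l+2,$$
$$f_l(a)=\int_{t/2}^t\mathbf 1_{|a|>\sigma}\,d\sigma,\qquad g(a)=\int_{t/2}^t\mathbf 1_{|a|>\sigma+\gamma t}\,d\sigma .$$
Then $f_l(a)\ge g(a+a')-t\mathbf 1_{|a'|>\gamma t}$. Let $h$ be uniform on $\gamma^2B$. Averaging over $h$ gives
$$\sum_if_l(P_iz)\ge\mathbb E_h\Gamma(z+h)-tV,$$
where $\Gamma(y)=\sum_ig(P_iy)$ and $V=\sum_i\mathbb P_h(|P_ih|>\gamma t)$.

Both $V$ and $\Gamma(y)/t$ are sums of independent variables in $[0,1]$. Since $\mathbb EV\le d\gamma/t$ and $\mathbb E\exp(V)\le\exp(2\mathbb EV)$, we have $tV\le2d\gamma+ts$ except with probability $\exp(-s)$.

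Next let $\Delta(y)=(1-\gamma)\mathbb E\Gamma(y)-\Gamma(y)$. The Chernoff estimate gives $\mathbb E\exp(\gamma\Delta(y)/t)\le1$ for each $y$. So, except with probability $\exp(-s)$, the average of $\exp(\gamma\Delta/t)$ over $2B$ is at most $\exp(s)$. The set $z+\gamma^2B$ occupies a fraction $(\gamma^2/2)^k$ of $2B$. By Jensen's inequality, for all unit $z$ at once,
$$\mathbb E_h\Delta(z+h)\le\frac t\gamma\Big(s+k\log\frac2{\gamma^2}\Big)\le Cd\,(l+1)2^{-l/2}.$$

Finally, if $\|y\|_1\ge1-\gamma^2$, then
$$\frac{\mathbb E\Gamma(y)}d\ge\frac2\pi\int_{t/2}^t\frac{1-\gamma^2}{1+\sigma+\gamma t}\,d\sigma\ge\frac2\pi\log2-C\Big(\gamma+\frac1t\Big).$$
Combining these bounds,
$$\frac\pi{2d}\sum_if_l(P_iz)\ge\log2-C\big((l+1)2^{-l/2}+1/t\big).$$

Now sum over $l$. The errors have bounded sum, and $\sum_lf_l(a)\le\min\{|a|,d/m_0\}$. The failure probabilities add up to less than $\exp(-m_0)$. ∎

### 4.3 Proofs of the upper bounds

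*Proof of Theorem 3.* Put $x=\log(d/m)$ and $b=\log K$. By (1), $b>1$. Apply Lemma 8 to each space $\mathcal S_i+\mathbb Rq$ with $m_0=r+1+\log(2n/\delta)\le C_\delta m$. Apply Lemma 7 to $(e,\mathcal S_1)$ with failure probability $\delta/2$. For a suitable $C_2=C_2(\delta)$, with probability at least $1-\delta$,
$$\psi_i\ge(x-C_2)\,d_{\ell^1}(q,\mathcal S_i)\qquad(i\ge2),\tag{13}$$
$$\psi_1\le\|e\|_1\big(x+\min\{b+C_2\log(x+b),\ \log m+C_2\}\big).$$

It suffices that the minimum be less than $(\eta-1)x-\eta C_2$. For its second entry, this holds when $d\ge C_1m^{\eta/(\eta-1)}$.

For its first entry, suppose that $x=(b+C_2\log b)/(\eta-1)+u$ with $u\ge\log C_1$. Then
$$\log(x+b)\le\log b+\log\Big(1+\frac{1+C_2}{\eta-1}+u\Big).$$
So it is enough that $(\eta-1)u>C_2\log\big(1+\frac{1+C_2}{\eta-1}+u\big)+\eta C_2$, which holds once $C_1$ is large. The last assertion follows from $1/\alpha-1>1/(\eta-1)$. ∎

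*Proof of Proposition 6.* Each row contributes at most $d/m_0$ to the sum in Lemma 8, and $\lceil m\rceil\le m_0$. So (13) survives the deletion, with a larger constant.

Let $\|e\|_1=1$, $p=|e|$, $\theta=\delta/6$ and $T=dD/(\theta m)$. Except with probability $2\theta$, at most $m$ rows contain an entry of magnitude above $T$, and no $|P_{ij}|$ exceeds $d/(\theta p_j)$. The remaining rows are then unchanged by truncation at $T_j=\min\{T,d/(\theta p_j)\}$.

By (4) and Jensen's inequality, a truncated row applied to $e$ has mean absolute value at most $\frac2\pi\log(1+T\|p\|_2^2)+1$. Its second moment is at most $d/\theta$. By Chebyshev's inequality, $\psi_1\le\log\frac d{m\phi(e)}+C_\delta$ except with probability $\theta$. Comparing with (13) finishes the proof. ∎

### 4.4 A lower bound for each subspace

We use Lewis's theorem [9]; see also [11]. Let $\mathcal W\subset\mathbb R^D$ have dimension $k$, and discard the coordinates on which it vanishes. Then there are weights $w_j>0$ and unit vectors $u_j\in\mathbb R^k$ such that
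$$\sum_jw_ju_ju_j^\top=I,\qquad\mathcal W=\{(w_j\langle u_j,x\rangle)_j:x\in\mathbb R^k\}.$$
In particular $\sum_jw_j=k$. For nonzero $z\in\mathcal W$ and $p=|z|/\|z\|_1$, define
$$\mathrm{KL}(z)=\sum_jp_j\log\frac{kp_j}{w_j}\ge0,\qquad\Psi(z)=\|z\|_1\Big(\log\frac dk+\mathrm{KL}(z)\Big).$$

**Lemma 9.** *If $d\ge C(\varepsilon,\delta)k$, then with probability at least $1-\delta$, we have $\frac\pi{2d}\|Pz\|_1\ge(1-\varepsilon)\Psi(z)$ for all nonzero $z\in\mathcal W$.*

*Proof.* Put $\lambda=\log(d/k)$, which we may take large, and $T_j=d/w_j$. Let $Y_i=P_i$ if $|P_{ij}|\le T_j$ for all $j$, and $Y_i=0$ otherwise. Then $\|Pz\|_1\ge\sum_i|Y_iz|$.

*The mean.* Let $\|z\|_1=1$. For $p_j>0$, let $E_j$ be the event that
$$\lambda/p_j<|P_{1j}|\le T_j,\qquad|P_{1l}|\le\min\{\lambda/p_l,T_l\}\quad\text{for all }l\neq j.$$
These events are disjoint. The conditions on $l\ne j$ hold with probability at least $1-1/\lambda-k/d$, and they leave those entries symmetric. Jensen's inequality over their signs gives
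$$\mathbb E|Y_1z|\ge\sum_jp_j\,\mathbb E[|P_{1j}|;E_j]\ge\Big(1-\frac1\lambda-\frac kd\Big)\frac2\pi\sum_jp_j\log\frac{T_jp_j}{2\lambda}.$$
The last sum equals $\Psi(z)-\log(2\lambda)$, and $\Psi(z)\ge\lambda$. So $\mathbb E|Y_1z|\ge(1-\varepsilon/2)\frac2\pi\Psi(z)$ for large $\lambda$.

*The deviation.* Let $g=\frac1d\sum_{i,j}Y_{ij}w_ju_j$. If $z$ corresponds to $x$, then $x=\sum_jz_ju_j$, and so
$$\frac1d\sum_iY_iz=\langle g,x\rangle=\sum_jz_j\langle g,u_j\rangle .$$

Fix a unit vector $u$, and put $\zeta=\log\lambda$. The variables $V_{ij}=P_{ij}\mathbf 1_{|P_{ij}|\le T_j}w_j\langle u_j,u\rangle/d$ are independent, lie in $[-1,1]$, and satisfy $\sum\mathbb EV_{ij}^2\le1$. Integrating first over the signs of the entries of $P$,
$$\mathbb E\exp(\zeta\langle g,u\rangle)\le\prod_{i,j}\mathbb E\cosh(\zeta V_{ij})\le\prod_{i,j}(1+\lambda\,\mathbb EV_{ij}^2)\le\exp(\lambda).$$
Hence $Z=\log\sum_j\frac{w_j}k\exp(\zeta|\langle g,u_j\rangle|)$ satisfies $Z\ge0$ and $\mathbb EZ\le\lambda+1$.

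The Gibbs inequality gives $\zeta\sum_jp_j|\langle g,u_j\rangle|\le\mathrm{KL}(z)+Z$. Therefore
$$\mathbb E\sup_{\Psi(z)\le1}\Big|\frac1d\sum_iY_iz\Big|\le\frac{1+\mathbb EZ/\lambda}{\zeta}\le\frac3{\log\lambda}.$$
The lemma follows from (5), Markov's inequality and the homogeneity of $\Psi$. ∎

**Lemma 10.** *If $\mathcal S$ has codimension one in $\mathcal W$, then $\log\rho(z,\mathcal S)\ge\log k-2\,\mathrm{KL}(z)-5$ for all nonzero $z\in\mathcal W$.*

*Proof.* Let $\nu\in\mathbb R^k$ be a unit normal to the hyperplane corresponding to $\mathcal S$. The matrix $\Sigma_{jl}=\frac1kw_jw_l\,u_j^\top(I-\nu\nu^\top)u_l$ is admissible with $\mu=w/k$.

If $\langle u_j,\nu\rangle^2\le1/2$, then $\Sigma_{jj}\ge w_j^2/(2k)$. The remaining indices have total weight $\sum w_j\le2$, and each satisfies $p_j\log\frac{w_j^2}{2kp_j^2}\le2w_j$. Thus
$$\log\rho\ge\sum_jp_j\log\frac{w_j^2}{2kp_j^2}-4=\log k-2\,\mathrm{KL}(z)-\log2-4.\qquad∎$$

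### 4.5 Proof of Theorem 5

Below, $o(1)$ tends to zero as $d/m\to\infty$, at a rate depending only on $\delta$.

**(a)** Choose $v$ nearly attaining $\Phi^+$. Lemma 7 gives $\psi_1\le(1+o(1))\|q-v\|_1\log(d/\rho_v)$. By (13), $\psi_i\ge(1-o(1))\xi\log(d/m)$ for all $i\geq2$. Both hold together with probability at least $1-\delta$, which proves (a).

**(b)** Append new coordinate vectors $f_{ib}$ for $2\le i\le n$ and $1\le b\le r$, and set
$$\mathcal S_i=\operatorname{span}\{q-\xi f_{ib}:1\le b\le r\}.$$
Coefficients $a\in\mathbb R^r$ leave a residual of norm $|1-\sum_ba_b|\,\|q\|_1+\xi\|a\|_1$. Its minimum is $\xi$. We claim that, with probability at least $1-\delta/2$,
$$\min_{i\ge2}\psi_i\le(1+o(1))\,\xi\log(d/m).\tag{14}$$
Let $n_0=n_0(\delta)$ be a large constant.

Suppose first that $\log n\le\max\{r,\log n_0\}$, so that $m\le C_\delta r$. The vector $z=\frac\xi r\sum_bf_{2b}$ lies in $q+\mathcal S_2$. On its support, $\Sigma=\frac1r(I-\frac1r\mathbf 1\mathbf 1^\top)$ is admissible, and it shows that $\rho(z,\mathcal S_2)\ge r$. Lemma 7 gives (14).

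Otherwise put $T=4d/\log n\le8d/m$. All entries of a given column $Pf_{i1}$ have magnitude at most $T$ with probability at least $(1-1/T)^d\ge n^{-1/2}$. Conditionally on this, $\|Pf_{i1}\|_1/d$ has mean at most $\frac2\pi\log T+C$ and variance at most $2T/d\le8$. So each of these $n-1$ independent columns satisfies
$$\frac\pi{2d}\|Pf_{i1}\|_1\le\log(d/m)+C$$
with probability at least $\frac12n^{-1/2}$. Since $n\ge n_0$, one of them does so with probability at least $1-\delta/2$. As $\xi f_{i1}\in q+\mathcal S_i$, (14) follows.

Now apply Lemmas 9 and 10 to $\mathcal W=\mathcal S_1+\mathbb Rq$, with $k=r+1$. Lemma 10 gives
$$\Psi(q-v)\ge\|q-v\|_1\Big(\log\frac d{\sqrt{r\rho_v}}-3\Big).$$
Since $\sqrt{r\rho_v}\le2r$, Lemma 9 yields $\psi_1\ge(1-o(1))\Phi^-$ with probability at least $1-\delta/2$. Together with (14), this proves (b).

**(c)** Let $f_0,\dots,f_r$ be coordinate vectors, and take
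$$q=\eta f_0,\qquad\mathcal S_1=\operatorname{span}\{q-f_1,\dots,q-f_s,\ f_{s+1},\dots,f_r\}.$$
Use the competitors of (b) with $\xi=\eta$. Every $z\in q+\mathcal S_1$ has $\ell^1$ mass at least $1$ on the coordinates $0,\dots,s$. So $\frac1s\sum_{b=1}^sf_b$ is an optimal residual, and the gap is $\eta$. Its spread is at least $s$, by the choice of $\Sigma$ made in (b), and at most $4s$, by (1).

Here $\mathcal W=\mathbb R^{r+1}$ and $w_j=1$, so $\Psi(z)=\sum_j|z_j|\log(dp_j)$. Let $\sigma_j=1/(4s)$ for $j\le s$, and $\sigma_j=1/(2r)$ for $j>s$. Since $\sum_j\sigma_j\le1$, the Gibbs inequality gives
$$\Psi(z)\ge\sum_j|z_j|\log(d\sigma_j)\ge\log\frac d{4s}\qquad(z\in q+\mathcal S_1).$$
By Lemma 9, $\psi_1\ge(1-o(1))\log(d/s)$ with probability at least $1-\delta/2$.

If $d\le m(m/s)^\beta$, then $\log(d/s)\ge(1+1/\beta)\log(d/m)$. Since $1+1/\beta>\eta$, comparison with (14) proves (c). ∎
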